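# Regression Discontinuity Design with Covariates under Sharp Entropy Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the limit theorem of Frölich (2007) for the regression discontinuity design (RDD) with covariates is extended from Hölder classes to general function classes and covariate spaces. The covariate distribution may jump at the threshold. I assume strict overlap, a nonvanishing first stage, bounded conditional third moments and second-order smoothness in the running variable, all with known bounds. The complier effect can then be estimated at rate $n^{-2/5}$, with a normal limit if the variance is nondegenerate, when *either* the regression functions *or* the ratios of the two covariate densities lie in a given class whose covering numbers satisfy $\int_0^1(\log N(\epsilon))^{2/5}d\epsilon<\infty$. The exponent $2/5$ cannot be lowered. For Hölder regression functions of $L$ covariates, the requirement $\lambda>L/2$ becomes $\lambda>2L/5$, and the densities need no smoothness in the covariates. More generally, for every pair of entropy sequences, the minimax risk over the least favourable classes is determined up to constants. The estimator is explicit but not computationally efficient.

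## 1 Introduction

This paper asks how complex the dependence on covariates may be if the treatment effect in an RDD is still to be estimated at the rate of one-dimensional nonparametric regression. The answer is given in terms of metric entropy. It involves Dudley's entropy integral with the exponent $1/2$ replaced by $2/5$, and so reaches beyond Donsker classes.

The question arises when units on the two sides of the threshold differ in their observed characteristics $X$, as houses on the two sides of a school district boundary may. Building on Hahn, Todd and van der Klaauw (2001), Frölich (2007) identified the effect on the local compliers in this situation; see also Frölich and Huber (2019). His main result, Theorem 2, gives asymptotic normality at rate $n^{-2/5}$. With $L$ continuous covariates, it requires $\lambda>L/2$ derivatives in $x$ of the regression functions and $\lambda-1$ derivatives of the densities.

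Under the regularity conditions of Assumption 1 below, I obtain the same rate and variance from a much weaker restriction on the dependence on $X$. It suffices to restrict either the regression functions or the density ratios, without knowing which. The restricted functions need not be differentiable, and $X$ need not have a density. These results follow from a finite-sample risk bound whose constants do not depend on the covariate space. A matching lower bound shows that no better guarantee can be drawn from entropy alone.

Most later work on covariates in the RDD uses them for precision and assumes that they are balanced at the threshold (Calonico, Cattaneo, Farrell and Titiunik 2019; Kreiss and Rothe 2023; Noack, Olma and Rothe 2026). Peng and Ning (2019) allow imbalance and use kernel estimates of smooth densities. For root-$n$ estimable functionals, the closest results are those of Hirshberg and Wager (2021), who balance over a Donsker class, and of Bradic, Chernozhukov, Newey and Zhu (2019), who find an either-or threshold under approximate sparsity. Bonvini and Kennedy (2026) and Chen and Gao (2026) study related irregular functionals under Hölder smoothness.

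Several known ideas enter the construction:

- The score is the doubly robust score of Robins, Rotnitzky and Zhao (1994), evaluated sequentially as in Luedtke and van der Laan (2016).
- The nuisance estimates come from defensive forecasting (Vovk, Takemura and Shafer 2005), which is also used to enforce many moment conditions at once in online calibration (Gupta et al. 2022).
- Heavy tails are handled by a device of Catoni (2012).
- Chaining is due to Dudley (1967), and I use the indexing of Talagrand (2014). Bartl and Mendelson (2025) estimate the links of a chain separately.

The new element is that every level of the chain has its own bandwidth in the running variable, and that all these levels are balanced simultaneously.

Two limits should be stated. The estimator enumerates nets, so it shows what is statistically possible and is not a practical algorithm. The matching lower bound concerns the least favourable classes with given entropy. If both nuisance functions lie in Hölder classes, higher-order methods (Robins et al. 2008) exploit more than entropy and may need less smoothness. I claim no optimality in that case.

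Section 2 sets out the model. Section 3 gives the estimator and the upper and lower bounds. Section 4 treats examples, including a growing number of covariates. Proofs are in the appendix.

## 2 RDD with covariates

An observation is $O=(Y,D,X,Z)$, with outcome $Y$, binary treatment $D$, running variable $Z$ and covariates $X$ in a measurable space $\mathcal X$. The threshold is zero.

For $0<z\le1$, let $f^\pm(x,z)$ be the density of $(X,Z)$ at $(x,\pm z)$ with respect to the product of a probability measure $\nu$ and Lebesgue measure. Let $m^\pm(x,z)$ and $d^\pm(x,z)$ be the conditional means of $Y$ and $D$ at that point. When the argument $z$ is omitted, the one-sided limit at $z=0$ is meant. The measure $\nu$ may be unknown, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

The parameter of interest is
$$
\gamma=\frac{\Delta_Y}{\Delta_D},\qquad 
\Delta_Y=\int(m^+-m^-)(f^++f^-)\,d\nu,\qquad 
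\Delta_D=\int(d^+-d^-)(f^++f^-)\,d\nu. \tag{1}
$$
Under the conditions of Theorem 1 of Frölich (2007), it is the average effect on the local compliers. Define the density ratios $w^+=f^-/f^+$ and $w^-=f^+/f^-$ at the threshold.

**Assumption 1.** For known constants $s>0$ and $M\ge4$:

i) *Sampling:* $O_1,\dots,O_n$ are iid with law $P$, and $n\ge4$.

ii) *Overlap:* $f^\pm(x,z)\le M$ and $f^\pm(x)\ge1/M$.

iii) *Smoothness in $z$:* for each $g\in\{f^\pm,m^\pm f^\pm,d^\pm f^\pm\}$ there are $g_i\in L^2(\nu)$ such that
$$\Big\|g(\cdot,z)-g(\cdot,0)-\sum_{1\le i<s}g_iz^i\Big\|\le Mz^s\qquad(0\le z\le1).$$

iv) *Moments:* $|m^\pm|\le M$, and $E[|Y|^3\mid X,Z]\le M$ for $|Z|\le1$.

v) *First stage:* $|\Delta_D|\ge1/M$.

Frölich's case is $s=2$. He does not state uniform bounds such as ii) and iv), and his estimator does not need to know $M$. On the other hand, Assumption 1 imposes no smoothness in $x$. One may take $\nu$ to be the average of the two limiting covariate distributions, so ii) does not bound any Lebesgue density from below. The one-dimensional rate is $n^{-\rho}$, where
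$$\rho=s/(2s+1).$$

Complexity in $x$ is measured against a *dictionary*. This is a nested sequence $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of nonempty sets of measurable functions on $\mathcal X$, bounded by $M^2$, with $|\mathcal F_k|\le2^{2^k}$. Write
$$e_k(g)=\min_{u\in\mathcal F_k}\|g-u\|,\qquad e(g)=(e_k(g))_{k\ge1}.$$
If the $\mathcal F_k$ are nets for a class containing $g$, then $e_k(g)$ is bounded by the radii of the nets.

To level $k\ge 0$ attach a bandwidth and an accuracy,
$$h_k=(2^k/n)^{1/(2s+1)},\qquad \eta_k=h_k^s=(2^k/n)^\rho .$$
For nonincreasing sequences $a$ and $b$, put
$$
S_n(a,b)=\sum_{1\le k\le\log_2n}\eta_k\,\min(\eta_k,a_k,b_k)\;1\{\eta_k<\max(a_k,b_k)\}. \tag{2}
$$
This sum is symmetric in $a,b$ and nondecreasing in each. The cost of adjusting for $X$ will be
$$S_n(P)=\sum_{\pm}\big\{S_n(e(m^\pm),e(w^\pm))+S_n(e(d^\pm),e(w^\pm))\big\}.$$

An informal calculation explains (2). With bandwidth $h$, the means at the threshold of $2^{2^k}$ functions can be estimated with error $h^s+\sqrt{2^k/(nh)}$ per unit of norm. This is smallest at $h\asymp h_k$, where it has order $\eta_k$. The part of a regression function that first appears at level $k$ has norm about $a_k$, so it should cost $\eta_ka_k$. Fine details are small, and can therefore be balanced with observations far from the threshold.

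## 3 Statistical properties

Let $K$ be bounded and supported on $[0,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<s$. For $s=2$, the normalized local linear boundary kernel is an example. Put
$$K_h^+=h^{-1}K(Z/h)1(Z\ge0),\qquad K_h^-=h^{-1}K(-Z/h)1(Z<0).$$
Unless stated otherwise, constants $C$ depend only on $M$, $s$ and $K$.

### 3.1 Sequential RDD estimator

Collect the six nuisance functions in
$$v=(v^1,\dots,v^6)=(m^+,d^+,w^+,m^-,d^-,w^-),$$
which takes values in the box $Q=[-M^2,M^2]^6$. For a trial value $p\in\mathbb R$, define the residuals
$$R_h^1(O,p)=K_h^+(Y-p),\qquad R_h^2(O,p)=K_h^+(D-p),\qquad R_h^3(O,p)=K_h^--pK_h^+.$$
Define $R_h^4,R_h^5,R_h^6$ by exchanging the superscripts $+$ and $-$.

Let $\Lambda_n=\{k:\log_2n\le2^k\le n\}$. A *test* is a triple $\tau=(j,k,\phi)$, where $j\le6$, $k\in\Lambda_n$, and $\phi$ is one of the following functions of $(x,p)\in\mathcal X\times Q$:
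$$
\pm\{u(x)-p^l\}\qquad\text{or}\qquad \operatorname{clip}\big(q\{u(x)-u'(x)\}\big). \tag{3}
$$
Here $u,u'\in\mathcal F_k$, $l\le6$, $q\in\{1,\dots,n\}$, and clip truncates to $[-1,1]$. The initial weights $W_0(\tau)$ divide unit mass equally among the levels, and then equally among the tests of each level. Set
$$C_0=9M^6\sup K^2,\qquad c=1/(2C_0^2).$$

For $t=1,\dots,n$, carry out two steps.

*Step 1.* Define $F_t=(F_t^1,\dots,F_t^6)$ by
$$F_t^j(x,p)=\sum_{\tau=(j,k,\phi)}W_{t-1}(\tau)\,\frac{h_k}{1+2^k/n}\,\phi(x,p).$$
With $\Pi_Q$ the projection onto $Q$, let $v_t(x)$ be the lexicographically smallest solution of
$$p=\Pi_Q\{p+F_t(x,p)\}. \tag{4}$$

*Step 2.* For every test, write $\phi_t(x)=\phi(x,v_t(x))$ and set
$$
y_t=c\,h_k\,\phi_t(X_t)\,R^j_{h_k}\big(O_t,\;v_t^j(X_t)+\tfrac14\phi_t(X_t)\big),\qquad 
W_t(\tau)=W_{t-1}(\tau)\,\frac{1+y_t+y_t^2}{1+2^k/n}. \tag{5}
$$

By Brouwer's theorem, the solutions of (4) form a nonempty compact set. Since $F_t$ is affine in $p$, the selected solution is a semialgebraic, hence measurable, function of the coefficients. The function $v_t$ depends only on $O_1,\dots,O_{t-1}$.

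For a final bandwidth $h\le1$, define the score
$$
\psi^Y(O;v)=(K_h^++K_h^-)(m^+-m^-)+K_h^+(1+w^+)(Y-m^+)-K_h^-(1+w^-)(Y-m^-),
$$
with all functions evaluated at $X$. Define $\psi^D$ in the same way from $D$ and $d^\pm$. The estimator is
$$
\hat\gamma=\frac{\hat\Delta_Y}{\hat\Delta_D},\qquad 
\hat\Delta_Y=\frac1n\sum_{t=1}^n\psi^Y(O_t;v_t),\qquad 
\hat\Delta_D=\frac1n\sum_{t=1}^n\psi^D(O_t;v_t). \tag{6}
$$
It is truncated to $[-5M^3,5M^3]$, and set to zero if $\hat\Delta_D=0$. It uses neither $\nu$ nor the approximation errors $e_k$.

**Theorem 1 (Risk of $\hat\gamma$).** *Let $h=n^{-1/(2s+1)}$. For every covariate space, every dictionary and every $P$ satisfying Assumption 1,*
$$E|\hat\gamma-\gamma|\le C\{n^{-\rho}+S_n(P)\}.$$

For the limit distribution, put
$$\varphi_h=\frac{\psi^Y(O;v)-\gamma\psi^D(O;v)}{\Delta_D},\qquad \mathcal B_h=E\varphi_h,\qquad \mathcal V_h=hE\varphi_h^2,$$
$$\hat{\mathcal V}=\frac{h}{n\hat\Delta_D^2}\sum_{t}\{\psi^Y(O_t;v_t)-\hat\gamma\psi^D(O_t;v_t)\}^2,\qquad 
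\omega_n=\max_j\min_{k\in\Lambda_n}\{\eta_k+e_k(v^j)\}.$$

**Theorem 2 (Asymptotic distribution of $\hat\gamma$).** *Let $P$, $\mathcal X$ and the dictionary be allowed to vary with $n$, under Assumption 1 with fixed $M$ and $s$. Suppose that $nh\to\infty$, $nh^{2s+1}=O(1)$, $\liminf\mathcal V_h>0$, and*
$$\omega_n\to0,\qquad \sqrt{nh}\,S_n(P)\to0 .$$
*Then $|\mathcal B_h|\le Ch^s$, $\hat{\mathcal V}/\mathcal V_h\to1$ in probability, and*
$$\sqrt{nh/\mathcal V_h}\,(\hat\gamma-\gamma-\mathcal B_h)\to N(0,1). \tag{7}$$

No rate is required of $\omega_n$. The condition on $S_n(P)$ holds whenever $S_n(P)=o(n^{-\rho})$. If $nh^{2s+1}\to0$, the usual Wald interval is asymptotically valid.

For a fixed law the result takes a simpler form. Write $\mu^\pm=m^\pm-\gamma d^\pm$. Let $\sigma_\pm^2(x)$ be the one-sided limits of $\operatorname{Var}(Y-\gamma D\mid X=x,Z)$ at the threshold, and put
$$
\mathcal V=\frac{\int K^2}{\Delta_D^2}\int\Big\{(\mu^+-\mu^-)^2(f^++f^-)+(f^++f^-)^2\Big(\frac{\sigma_+^2}{f^+}+\frac{\sigma_-^2}{f^-}\Big)\Big\}d\nu .
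$$
With the local linear boundary kernel, this is the variance in Frölich's Theorem 2 for $h_z=h$.

**Corollary 3 (Entropy condition).** *Let the $\sigma$-field of $\mathcal X$ be countably generated. Fix $P$ satisfying Assumption 1, such that the limits $\sigma^2_\pm$ exist and $\mathcal V>0$. Let $\mathcal G_1,\mathcal G_2,\dots$ be given classes, each satisfying*
$$\int_0^1\{\log N(\epsilon,\mathcal G_i)\}^{\rho}\,d\epsilon<\infty. \tag{8}$$
*The covering numbers may refer to the supremum norm, or to $L^2(\nu_0)$ for a known $\nu_0$ with $d\nu/d\nu_0$ bounded. Suppose that on each side of the threshold either $m^\pm$ and $d^\pm$, or $w^\pm$, belong to $\bigcup_i\mathcal G_i$.*

*Then, for a dictionary that does not depend on $P$, and whenever $nh\to\infty$ and $nh^{2s+1}=O(1)$,*
$$\sqrt{nh}\,(\hat\gamma-\gamma-\mathcal B_h)\to N(0,\mathcal V).$$

Suppose that $s=2$ and that $f^\pm,m^\pm,d^\pm$ have two bounded continuous derivatives in $z$. A Taylor expansion then gives
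$$
\frac{\mathcal B_h}{h^2}\to\frac{\int u^2K(u)\,du}{2\Delta_D}\int\big\{(\mu^+-\mu^-)(f^+_{zz}+f^-_{zz})+(f^++f^-)(B^+-B^-)\big\}d\nu,
$$
where $B^\pm=\mu^\pm_{zz}+2\mu_z^\pm f_z^\pm/f^\pm$. Compared with Frölich's bias, the terms from smoothing in $x$ are absent and the products $\mu^\pm_zf^\pm_z$ appear.

### 3.2 Sharpness of the bound

For a given dictionary, let $\mathcal P(a,b)$ consist of the laws that satisfy Assumption 1 and
$$e_k(m^\pm)\le a_k,\qquad e_k(d^\pm)\le a_k,\qquad e_k(w^\pm)\le b_k\qquad\text{for all }k.$$
For every dictionary, Theorem 1 bounds the risk on this class by $C\{n^{-\rho}+S_n(a,b)\}$. The next theorem shows that this cannot be improved for any $a$ and $b$.

**Theorem 4 (Minimax risk).** *There is a dictionary on $[0,1]$ with the following properties for all nonincreasing sequences $a,b$ with values in $[0,1]$.*

*a) For $n\ge n_0$,*
$$\inf_{\tilde\gamma}\sup_{P\in\mathcal P(a,b)}E|\tilde\gamma-\gamma|\asymp n^{-\rho}+S_n(a,b).$$
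*Neither $n_0$ nor the constants depend on $a,b$.*

*b) If $h\asymp n^{-1/(2s+1)}$ and $n^\rho S_n(a,b)\not\to0$, then no estimator satisfies (7) along all sequences in $\mathcal P(a,b)$ with $\liminf\mathcal V_h>0$.*

For example, let $s=2$, $a_k=2^{-k\alpha}$ and $b_k=2^{-k\beta}$. These correspond to entropies of order $\epsilon^{-1/\alpha}$ and $\epsilon^{-1/\beta}$. By symmetry take $\alpha\ge\beta\ge0$. Summing the geometric series in (2) gives:

| Case | Minimax risk |
|---|---|
| $\alpha>2/5$, or $\alpha=\beta=2/5$ | $n^{-2/5}$ |
| $\alpha=2/5>\beta$ | $n^{-2/5}\log n$ |
| $\alpha<2/5$ | $n^{-2(\alpha+\beta)/(2+5\beta)}$ |

The usual doubly robust argument multiplies the two estimation errors $\min_k(\eta_k+a_k)$ and $\min_k(\eta_k+b_k)$. Their product is $o(n^{-2/5})$ only if $\alpha\beta>(2/5)^2$. Here $\max(\alpha,\beta)>2/5$ is enough.

### 3.3 Hölder classes and estimators confined to one window

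A Hölder ball of order $\lambda$ on $[0,1]^L$ has supremum-norm entropy of order $\epsilon^{-L/\lambda}$ (Kolmogorov and Tikhomirov 1959). It therefore satisfies (8) when $\lambda>\rho L$.

Let $\mathcal P_\lambda$ consist of the sharp designs on $[0,1]^L$ that satisfy Assumption 1 with Lebesgue measure $\nu$ and have $m^\pm$ in the unit Hölder ball of order $\lambda$. The densities need not be smooth in $x$.

**Proposition 5 (Lower bounds for Hölder classes).** *For large $n$, with $c'>0$ not depending on $n$:*

*a) Every estimator has maximal risk at least $c'n^{-2\lambda/(L+\lambda/\rho)}$ over $\mathcal P_\lambda$. This is of larger order than $n^{-\rho}$ if $\lambda<\rho L$.*

*b) Fix $A>0$. Every estimator that uses only the observations with $|Z|\le An^{-1/(2s+1)}$ has maximal risk at least $c'n^{-4\rho\lambda/(L+2\lambda)}$ over $\mathcal P_\lambda$. This is of larger order than $n^{-\rho}$ if $\lambda<L/2$.*

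By part a), the exponent in (8) cannot be lowered. By part b), observations outside the usual window are needed to go below $L/2$ on this class.

## 4 Examples and extensions

Throughout this section $s=2$ and Assumption 1 is maintained.

### 4.1 A fixed number of covariates

Let $X\in[0,1]^L$. Corollary 3 allows countably many classes, so one estimator covers all the following cases.

*Smooth regression functions.* It suffices that $m^\pm$ and $d^\pm$ are Hölder of some unknown order $\lambda>2L/5$. The covariates may be continuous, discrete or singular.

*Simple imbalance.* It suffices that $w^\pm$ depend on $L_0$ unknown coordinates and are Hölder of order greater than $2L_0/5$. The regression functions may then be any bounded measurable functions of all $L$ coordinates. Balanced covariates, with $w^\pm\equiv1$, are a special case.

*Other classes.* If $\nu$ has a bounded Lebesgue density, the following known $L^2$ entropy bounds imply (8):

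- Bounded convex functions have entropy $O(\epsilon^{-L/2})$, which suffices for $L\le4$ (Guntuboyina and Sen 2013).
- Bounded coordinatewise monotone functions of two variables have entropy $O(\epsilon^{-2}\log^2(1/\epsilon))$ (Gao and Wellner 2007).
- Networks with one hidden layer of any width, a Lipschitz activation, bounded inner weights and $\ell_1$-bounded outer weights have entropy $O(\epsilon^{-2}\log(1/\epsilon))$ for every fixed $L$. This follows from Maurey's sampling argument (see Barron 1993).

### 4.2 A growing number of covariates

Frölich (2007) treats only a fixed dimension. Suppose now that $X\in[0,1]^{L_n}$, and that each of the six nuisance functions depends on at most $L_0$ unknown coordinates. Let $L_0$ be fixed, and let the functions lie in a fixed Hölder ball of order $\lambda>2L_0/5$.

At each level with $2^{k-2}\ge L_0\log_2L_n$, add to the dictionary a net of $2^{2^{k-2}}$ functions for every set of $L_0$ coordinates. At these levels $e_k(v^j)=O(2^{-k\lambda/L_0})$. The lower levels contribute at most $\sum\eta_k^2$ to (2). Hence
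$$S_n(P)=O\{(\log L_n/n)^{4/5}\}+o(n^{-2/5}).$$
If $\log L_n=o(\sqrt n)$, then also $\omega_n\to0$, so both approximation conditions of Theorem 2 hold.

## 5 Conclusions

Under strict overlap, second-order smoothness in the running variable and the other bounds of Assumption 1, the complier effect is estimable at rate $n^{-2/5}$ when either the regression functions or the density ratios lie in a class with a finite entropy integral of exponent $2/5$. For general entropy sequences, the sum (2) gives the worst-case cost of covariate adjustment up to constants. It remains open whether a computationally efficient estimator attains these bounds, and whether knowledge of $M$ can be dispensed with.

## Appendix

### A.1 Preliminaries

Let $\langle g,g'\rangle_j=\int gg'f^+d\nu$ for $j\le3$, and use $f^-$ for $j\ge4$. The associated norms satisfy $\|g\|^2/M\le\|g\|_j^2\le M\|g\|^2$.

For each $g$ in Assumption 1 iii) and $h\le1$, the kernel conditions and Minkowski's inequality give
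$$\Big\|\int K(u)g(\cdot,hu)\,du-g(\cdot,0)\Big\|\le M\sup|K|\,h^s. \tag{9}$$
Let $\phi$ and $p$ be bounded functions of $x$, with $|p|\le2M^2$. By (9), the Cauchy–Schwarz inequality and Assumption 1 ii) and iv),
$$
\big|E[\phi R_h^j(O,p)]-\langle\phi,v^j-p\rangle_j\big|\le C_0h^s\|\phi\|_j,\qquad 
E[\phi^2R_h^j(O,p)^2]\le C_0\|\phi\|_j^2/h. \tag{10}
$$

Write $E_{t-1}$ for expectation given $O_1,\dots,O_{t-1}$, and put $\delta_t^j=v^j-v_t^j$. For sequences of functions, define the time averages
$$(g,g')_j=\frac1n\sum_t\langle g_t,g_t'\rangle_j,\qquad [g]_j^2=(g,g)_j.$$
A single function is treated as a constant sequence.

### A.2 Balance at all levels

**Lemma 6.** *On an event $\Omega$ of probability at least $1-2/n$, every test $(j,k,\phi)$ satisfies*
$$(\phi,\delta^j)_j\le\tfrac12[\phi]_j^2+C\eta_k^2, \tag{11}$$
*where $\phi$ stands for the sequence $(\phi_t)$.*

*Proof.* Fix a test. Since $|v_t^j+\phi_t/4|\le2M^2$, (10) gives
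$$E_{t-1}y_t=ch_k\{\langle\phi_t,\delta_t^j\rangle_j-\tfrac14\|\phi_t\|_j^2\}+r_t,$$
where
$$|r_t|\le cC_0h_k\eta_k\|\phi_t\|_j\le h_k\eta_k^2+\tfrac14c^2C_0^2h_k\|\phi_t\|_j^2 .$$
It also gives $E_{t-1}y_t^2\le c^2C_0h_k\|\phi_t\|_j^2$. Now $h_k\eta_k^2=2^k/n$ and $c(C_0+C_0^2/4)\le1/4$, so
$$|r_t|+E_{t-1}y_t^2\le2^k/n+\tfrac14ch_k\|\phi_t\|_j^2.$$
With $G_t=\langle\phi_t,\delta_t^j\rangle_j-\frac12\|\phi_t\|_j^2$, it follows that
$$E_{t-1}(1+y_t+y_t^2)\le1+2^k/n+ch_k\langle\phi_t,\delta_t^j\rangle_j, \tag{12}$$
$$E_{t-1}(1-y_t+y_t^2)\le1+2^k/n-ch_kG_t. \tag{13}$$

The projection in (4) acts coordinatewise, and $v(x)\in Q$. Therefore
$$F_t^j(x,v_t(x))\,\delta_t^j(x)\le0\qquad\text{for all }x\text{ and }j.$$
The weights are positive, so (12) yields
$$
E_{t-1}\sum_\tau W_t(\tau)\le\sum_\tau W_{t-1}(\tau)+c\sum_j\langle F_t^j(\cdot,v_t(\cdot)),\delta_t^j\rangle_j\le\sum_\tau W_{t-1}(\tau).
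$$
Thus $E\sum_\tau W_n(\tau)\le1$.

Next define $U_0(\tau)=W_0(\tau)$ and
$$U_t(\tau)=U_{t-1}(\tau)\,\frac{\exp(ch_kG_t-2^k/n)}{1+y_t+y_t^2}.$$
Since $(1+y+y^2)(1-y+y^2)=1+y^2+y^4\ge1$, inequality (13) and $1+x\le e^x$ show that $U_t(\tau)$ is a supermartingale. Thus $E\sum_\tau U_n(\tau)\le1$.

By Markov's inequality, both sums are at most $n$ with probability at least $1-2/n$. On that event every test satisfies
$$n^2\ge W_n(\tau)U_n(\tau)\ge W_0(\tau)^2\exp\Big(ch_k\sum_tG_t-2^{k+1}\Big).$$
Level $k$ has at most $78n4^{2^k}$ tests, and $2^k\ge\log_2n$. Hence $\log\{n/W_0(\tau)\}\le C2^k$, and
$$\frac1n\sum_tG_t\le\frac{C2^k}{nh_k}=C\eta_k^2.\qquad\blacksquare$$

### A.3 Chaining

**Lemma 7.** *On $\Omega$, for all $j$ and all $k\in\Lambda_n$,*
$$[\delta^j]_j\le C\{\eta_k+e_k(v^j)\}. \tag{14}$$
*On $\Omega$, for indices $l,j$ that belong to the same side of the threshold,*
$$|(\delta^l,\delta^j)_j|\le C\big\{S_n(e(v^l),e(v^j))+(\log n/n)^{2\rho}\big\}. \tag{15}$$

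*Proof.* For the test function $\phi_t=u-v_t^j$ one has the identity
$$(\phi,\delta^j)_j-\tfrac12[\phi]_j^2=\tfrac12[\delta^j]_j^2-\tfrac12\|v^j-u\|_j^2.$$
Taking the best $u\in\mathcal F_k$ in (11) proves (14).

Let $k_j$ be the smallest $k\in\Lambda_n$ with $e_k(v^j)\le\eta_k$, or $\max\Lambda_n$ if there is none. At the top level $\eta_k\ge2^{-\rho}$, so $e_{k_j}(v^j)\le C\eta_{k_j}$ in both cases. By (14), $[\delta^j]_j\le C\eta_{k_j}$.

Both sides of (15) are symmetric in $l$ and $j$, so assume $k_l\le k_j$. Write $a=e(v^l)$ and $b=e(v^j)$, and let $u_k\in\mathcal F_k$ be a best approximation to $v^l$. Decompose
$$\delta_t^l=(u_{k_l}-v_t^l)+\sum_{k_l\le k<k_j}(u_{k+1}-u_k)+(v^l-u_{k_j}).$$
I bound the inner product of each part with $\delta^j$.

*First part.* With either sign, it is a test function of level $k_l$. Its time-averaged norm is at most $C\eta_{k_l}$. By (11), it contributes at most $C\eta_{k_l}^2$ in absolute value.

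*Links.* For $k_l\le k<k_j$ we have $a_k\le\eta_k<b_k$. Let $g=u_{k+1}-u_k$, so that $\|g\|\le2a_k$. Take $q=\min(n,\lfloor\eta_k/a_k\rfloor)$, with $q=n$ if $a_k=0$. Both $\operatorname{clip}(qg)$ and its negative are test functions of level $k+1$. Since $|x-\operatorname{clip}(x)|\le x^2$ and $\delta^j_t$ is bounded, (11) gives
$$q\,|(g,\delta^j)_j|\le C(\eta_{k+1}^2+q^2a_k^2)\le C\eta_k^2.$$
Because $1/q\le1/n+2a_k/\eta_k$, the link contributes at most $C(\eta_ka_k+\eta_k^2/n)$.

*Last part.* By Cauchy–Schwarz it contributes at most $Ca_{k_j}\eta_{k_j}$. This is at most $C\eta_{k_l}^2$ if $k_j=k_l$, and at most $Ca_{k_j-1}\eta_{k_j-1}$ otherwise.

Altogether,
$$|(\delta^l,\delta^j)_j|\le C\Big(\eta_{k_l}^2+\sum_{k_l\le k<k_j}\eta_ka_k+\frac1n\Big).$$
The terms of the middle sum are terms of $S_n(a,b)$. If $k_l>\min\Lambda_n$, then both $a_k$ and $b_k$ exceed $\eta_k$ at $k=k_l-1$, so $\eta_{k_l}^2\le CS_n(a,b)$. If $k_l=\min\Lambda_n$, then $\eta_{k_l}^2\le C(\log n/n)^{2\rho}$. The last bound also covers $1/n$, because $2\rho<1$. $\blacksquare$

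### A.4 Proofs of Theorems 1 and 2

The score can be rearranged as
$$\psi^Y=(K_h^+-K_h^-)Y+\{K_h^-m^++K_h^+w^+(Y-m^+)\}-\{K_h^+m^-+K_h^-w^-(Y-m^-)\}.$$
Replacing $v$ by $v_t$ changes the first braces, evaluated at $O_t$, by
$$-\delta_t^1R_h^3(O_t,v_t^3)-\delta_t^3R_h^1(O_t,v^1).$$
By (10), this change has conditional mean
$$-\langle\delta_t^1,\delta_t^3\rangle_1+O\{h^s(\|\delta_t^1\|+\|\delta_t^3\|)\}$$
and conditional second moment at most $C(\|\delta_t^1\|^2+\|\delta_t^3\|^2)/h$. The second braces, and the score for $D$, are treated in the same way.

The errors $\delta_t^j$ are bounded, $P(\Omega^c)\le2/n$ and $\omega_n^2\ge1/n$. So (14) gives $E[\delta^j]_j^2\le C\omega_n^2$.

Let $\tilde\Delta_Y$ and $\tilde\Delta_D$ be the averages in (6) with the true $v$. Apply (15) to the conditional means, and orthogonality of martingale differences to the centred terms. This gives
$$
E|\hat\Delta_Y-\tilde\Delta_Y|+E|\hat\Delta_D-\tilde\Delta_D|\le C\Big\{S_n(P)+\Big(\frac{\log n}n\Big)^{2\rho}+\omega_n\Big(h^s+\frac1{\sqrt{nh}}\Big)\Big\}. \tag{16}
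$$
By (9) and the moment bound, $\tilde\Delta_Y$ and $\tilde\Delta_D$ have bias at most $Ch^s$ and variance at most $C/(nh)$. In particular, $|\mathcal B_h|\le Ch^s$.

We have $|\gamma|\le4M^3$. Considering separately whether $|\hat\Delta_D-\Delta_D|$ exceeds $1/(2M)$, and using the truncation when it does, gives
$$|\hat\gamma-\gamma|\le C(|\hat\Delta_Y-\Delta_Y|+|\hat\Delta_D-\Delta_D|).$$
Since $\omega_n\le C$, Theorem 1 follows.

Under the conditions of Theorem 2, $\sqrt{nh}=O(n^\rho)$, so the right side of (16) is $o((nh)^{-1/2})$. The truncation is inactive with probability tending to one, and $\hat\Delta_D/\Delta_D\to1$ in probability. Therefore
$$\hat\gamma-\gamma=\frac1n\sum_t\varphi_h(O_t)+o_p((nh)^{-1/2}).$$
We have $E|\varphi_h|^3\le Ch^{-2}$ and $h\operatorname{Var}\varphi_h=\mathcal V_h-o(1)$. The Lyapunov ratio is thus $O((nh)^{-1/2})$, which proves (7).

For the variance estimator, note that $E(h\varphi_h^2)^{3/2}\le Ch^{-1/2}$. The von Bahr–Esseen inequality gives
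$$E\Big|\frac hn\sum_t\varphi_h(O_t)^2-\mathcal V_h\Big|^{3/2}\le C(nh)^{-1/2}\to0.$$
For both scores, $(h/n)\sum_t\{\psi(O_t;v_t)-\psi(O_t;v)\}^2$ has mean at most $C\omega_n^2$, and $(h/n)\sum_t\psi(O_t;v)^2$ has mean at most $C$. Together with the consistency of $\hat\gamma$ and $\hat\Delta_D$, this shows that $\hat{\mathcal V}-\mathcal V_h\to0$ in probability. $\blacksquare$

### A.5 Proof of Corollary 3

For $i,l\ge1$, let $\epsilon_{i,l}=\inf\{\epsilon:N(\epsilon,\mathcal G_i)\le2^{2^l}\}$. Choose a net $\mathcal N_{i,l}$ for $\mathcal G_i$ with at most $2^{2^l}$ elements and radius $\epsilon_{i,l}+2^{-l}$. By (8), each class is bounded in its norm, and
$$\sum_l2^{l\rho}\epsilon_{i,l}=\int_0^\infty\sum_{l:\,\epsilon_{i,l}>\epsilon}2^{l\rho}\,d\epsilon\le C\int_0^\infty\{\log N(\epsilon,\mathcal G_i)\}^\rho d\epsilon<\infty.$$

Enumerate the rational-valued simple functions on a countable algebra that generates the $\sigma$-field. They are dense in $L^2(\nu)$ for every $\nu$. Let $\mathcal N_{0,l}$ consist of the $l$th such function.

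Let $\mathcal F_k$ consist of zero and of all $\mathcal N_{i,l}$ with $i+l\le k-2$, truncated to $[-M^2,M^2]$. For $k\ge3$ its size is at most $1+k^22^{2^{k-2}}\le2^{2^k}$, so this is a dictionary.

Density gives $\omega_n\to0$. Every nuisance function $g$ in $\bigcup_i\mathcal G_i$ has $\sum_k2^{k\rho}e_k(g)<\infty$. For any sequence $b$, dominated convergence then gives
$$n^\rho S_n(e(g),b)\le\sum_k2^{k\rho}\min\{\eta_k,e_k(g)\}\to0.$$
Hence $S_n(P)=o(n^{-\rho})$.

By Assumption 1 ii) and iii), the functions $f^\pm,m^\pm,d^\pm$ converge in $\nu$-measure as $z\downarrow0$. Bounded convergence gives $\mathcal V_h\to\mathcal V$, and Theorem 2 applies. $\blacksquare$

### A.6 Proof of Theorem 4

The upper bound is Theorem 1. The lower bound uses the classical second-moment method for mixtures.

*The dictionary.* Let $\nu$ be Lebesgue measure on $[0,1]$. Let $r_0$ and $r_{l,i}$, for $l\ge6$ and $i\le J_l=2^{2^{l-3}}$, be distinct Rademacher functions. Put $\Xi_l=\{0\}\cup\{2^{-i}:1\le i\le4l\}$.

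Let $\mathcal H_k$ consist of the sums $\sum_{6\le l\le k}\xi_lr_{l,i_l}$ with $\xi_l\in\Xi_l$ and $\sum\xi_l\le1/2$. Since $|\Xi_l|\le J_l$, we have $|\mathcal H_k|\le\prod_{6\le l\le k}J_l^2\le2^{2^{k-1}}$. Define
$$\mathcal F_k=\{r_0/2\}\cup\{g,\;1+g,\;1/(1+g):g\in\mathcal H_k\}.$$
This set has three elements for $k\le5$ and at most $2^{2^k}$ for all $k\ge1$.

In all laws below, $Z$ is uniform on $[-1,1]$, $D=1(Z\ge0)$, $Y\in\{-1,1\}$ and $m^-=0$. Thus $\Delta_D=1$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Let $\kappa>0$ be a sufficiently small constant, depending only on $s$.

*The term $n^{-\rho}$.* Take $m^+=r_0/2$ and
$$f^+(x,z)=f^-(x,z)=\tfrac12\{1+\vartheta r_0(x)\chi(z/h_0)\},\qquad \vartheta\in\{0,\kappa\eta_0\}.$$
Both laws satisfy Assumption 1, and all their nuisance functions lie in $\mathcal F_1$. They have $\gamma=\vartheta/2$. The chi-square divergence between the two $n$-samples is at most $e^{\kappa^2}-1$. The minimax risk is therefore at least a constant times $n^{-\rho}$.

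*Amplitudes for the term $S_n$.* Suppose $S_n(a,b)>0$. The indices for which the indicator in (2) equals one form an interval $1\le k\le k^*$.

Suppose first that $b_{k^*}>\eta_{k^*}$. Then $S_n(a,b)=\sum_{k\le k^*}\eta_k\theta_k$, where $\theta_k=\min(\eta_k,a_k)$. Put $\theta_{k^*+1}=0$ and $\theta_k'=(\theta_k-\theta_{k+1})_+$. The sequence $\theta$ first increases and then does not increase, so
$$\theta_k\le\sum_{l\ge k}\theta'_l=\max_{l\ge k}\theta_l\le a_k. \tag{17}$$

Use only the levels $k\le k^*$ with $2^k\ge n^{1/4}$. For large $n$ they satisfy $k\ge6$. The omitted levels contribute $O(n^{-3\rho/2})$ to $S_n(a,b)$.

At the levels used, let $\xi_k$ and $\zeta_k$ be $\kappa\theta_k'$ and $\kappa\eta_k$, rounded down to $\Xi_k$. At all other levels set them to zero. Since $2^{-4k}\le1/n$, for large $n$ the levels used have
$$\xi_k\ge\kappa\theta_k'/2-1/n,\qquad \zeta_k\ge\kappa\eta_k/2.$$
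The $\eta_k$ grow geometrically. By the left inequality in (17), $\sum\eta_k\theta_k\le C\sum\eta_k\theta_k'$, with both sums over the levels used. For small $\kappa$ and some $c_1>0$ we conclude that
$$
\xi_k,\zeta_k\le\kappa\eta_k,\qquad \sum_{l>k}\xi_l\le\frac{a_k}4,\qquad \sum_{l>k}\zeta_l\le\frac{b_k}4,\qquad 
\sum_k\xi_k\zeta_k\ge c_1S_n(a,b)-Cn^{-3\rho/2}. \tag{18}
$$
If instead $a_{k^*}>\eta_{k^*}$, exchange the roles of $(a,\xi)$ and $(b,\zeta)$. Again (18) holds.

*The alternatives.* For a vector of indices $I=(i_k)$, define $P_I$ by $f^+=1/2$ and
$$
m^+(x,z)=\sum_k\xi_kr_{k,i_k}(x)\chi(z/h_k),\qquad 
f^-(x,z)=\frac12\Big\{1+\sum_k\zeta_kr_{k,i_k}(x)\chi(z/h_k)\Big\}.
$$
In each sum the amplitudes add up to at most $C\kappa\le1/2$. Each sum differs from its value at $z=0$ by at most $\kappa\sum_{h_k<2z}h_k^s\le C\kappa z^s$. Hence Assumption 1 holds.

Cutting the sums at level $k$ gives approximations to $m^+$ and $w^\pm$ in $\mathcal F_k$. The map $g\mapsto1/(1+g)$ is $4$-Lipschitz on $[-1/2,1/2]$, so (18) shows that $P_I\in\mathcal P(a,b)$. By orthogonality,
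$$\gamma(P_I)=\gamma_1:=\tfrac12\sum_k\xi_k\zeta_k\qquad\text{for every }I.$$
The law $P_0$ with all amplitudes zero also belongs to $\mathcal P(a,b)$, and has $\gamma=0$.

*Indistinguishability.* Let $\ell_I=dP_I/dP_0$. Orthogonality gives
$$
E_0\ell_I\ell_{I'}\le1+\sum_k1(i_k=i_k')\,\frac{(\xi_k^2+\zeta_k^2)h_k}{2}\le1+\frac{\kappa^2}{n}\sum_k2^k1(i_k=i'_k),
$$
with sums over the levels used. Let $\bar P$ be the average of $P_I^n$ over independent uniform indices. If $\kappa^2\le(\log2)/16$, then
$$
E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2\le\prod_{2^k\ge n^{1/4}}\Big(1+\frac{e^{\kappa^22^k}}{J_k}\Big)\le\prod_{2^k\ge n^{1/4}}\big(1+2^{-2^{k-4}}\big)\to1.
$$
So the total variation distance between $\bar P$ and $P_0^n$ tends to zero, uniformly in $a,b$. For large $n$ the minimax risk is at least $\gamma_1/4$. Together with (18) and the lower bound of order $n^{-\rho}$, this proves a).

For b), pass to a subsequence along which $n^\rho\gamma_1$ is bounded away from zero. For large $n$, all levels used have $h_k\ge2h$. The laws $P_0$ and $P_I$ then do not vary with $z$ within distance $h$ on either side of the threshold. Thus $\mathcal B_h=0$, and $\mathcal V_h$ is bounded above and away from zero.

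Suppose $\tilde\gamma$ satisfied (7) along all sequences. Then $P_I^n(\tilde\gamma\le\gamma_1)\to1/2$ uniformly in $I$, and hence $P_0^n(\tilde\gamma\le\gamma_1)\to1/2$. But $\sqrt{nh}\,\gamma_1$ is bounded away from zero, so (7) under $P_0$ makes the lower limit of this probability exceed $1/2$. This is a contradiction. $\blacksquare$

### A.7 Proof of Proposition 5

The pairing of signs follows Robins et al. (2009). Keep the conventions on $Z$, $D$, $Y$, $m^-$ and $\chi$ from A.6. Constants, including $\kappa$, may now also depend on $L$, $\lambda$ and $A$.

Divide $[0,1]^L$ into $J=q^L$ equal cubes. Let $g\ne0$ be smooth and compactly supported in the open unit cube, with $\int g=0$ and $|g|\le1/2$. Let $g_i$ be its copy, of the same height, on cube $i$. For independent uniform signs $\sigma_i$ and $\iota\in\{-1,1\}$, set $f^+=1/2$ and
$$
m^+(x,z)=\kappa q^{-\lambda}\chi(zq^{\lambda/s})\sum_i\sigma_ig_i(x),\qquad 
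f^-(x,z)=\frac12\Big\{1+\iota\sum_i\sigma_ig_i(x)\Big\}.
$$
For small $\kappa$ these laws lie in $\mathcal P_\lambda$. They have $\gamma=\frac12\iota\kappa q^{-\lambda}\int g^2$.

First let the sample size be Poisson with mean $2n$. Given the signs, the data in different cubes and on different sides are independent. In one cube, let $p_\pm$ and $p'_\pm$ be the densities of the right-side and left-side data under the two signs. The two values of $\iota$ give the mixtures
$$\tfrac12(p_+p'_++p_-p'_-)\qquad\text{and}\qquad\tfrac12(p_+p'_-+p_-p'_+).$$

Put $T(p,p')=\int(p-p')^2/(p+p')$ and $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, so that $H^2\le T\le2H^2$. Both the difference and the sum of the two mixtures factorize. Their $T$-distance is therefore $\frac12T(p_+,p_-)T(p'_+,p'_-)$.

For Poisson processes, $H^2$ is at most the corresponding distance between the intensities. It is also subadditive over independent cubes. For the full experiment this gives
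$$H^2\le CJ\cdot\frac{n\kappa^2q^{-2\lambda-\lambda/s}}J\cdot\frac nJ=C\kappa^2n^2q^{-L-\lambda/\rho}.$$
Take $q=\lceil n^{2/(L+\lambda/\rho)}\rceil$ and $\kappa$ small. Then every test of $\iota$ errs with average probability at least $1/4$.

The Poisson sample contains at least $n$ observations with probability tending to one. So for large $n$, any estimator based on $n$ observations misses the sign of $\gamma$ with average probability at least $1/5$. Its maximal risk is at least a constant times $q^{-\lambda}$. This proves a).

For b), replace each observation outside the window by a blank. The number of blanks carries no information, because $Z$ is uniform. Both intensity distances are now integrals over an interval of length at most $Ah_0$, so
$$H^2\le C\kappa^2(nh_0)^2q^{-L-2\lambda}.$$
Since $nh_0=n^{2\rho}$, the choice $q=\lceil n^{4\rho/(L+2\lambda)}\rceil$ proves b). $\blacksquare$
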